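# Testing in the Proportional Hazards Model with More Covariates than Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classical, unpenalized score, Wald and partial likelihood ratio statistics in a proportional hazards model whose covariates are Brownian motions or Ornstein–Uhlenbeck processes. Suppose the number of covariates $d$ and the sample size $n$ satisfy $n\ll d\ll n\log n$. We prove that under the null each statistic converges to exactly four times a chi-squared variable. The factor four does not depend on $d/n$, the covariance matrix, the nuisance coefficients, the baseline hazard or the censoring law, and no sparsity is assumed. Dividing by four gives tests of the correct asymptotic level. The resulting Wald and likelihood ratio tests detect standardized coefficients of size $n^{-1/2+\epsilon}$.

## 1 Introduction

Cox's (1972) model relates a censored event time to covariates that may change during follow-up. Its coefficients are usually tested with the score, Wald or partial likelihood ratio statistic. For fixed $d$, all three are asymptotically chi-squared (Andersen and Gill, 1982).

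Two lines of work let $d$ grow with $n$. The first relies on sparsity. Fang, Ning and Liu (2014) restore the chi-squared limit for $d>n$ by decorrelating a Lasso fit. They require the coefficient vector and a projection vector to have $O(s)$ nonzero entries, with $s^3\log d=o(\sqrt n)$. Related debiased procedures are given by Yu et al. (2021), Kong et al. (2021) and Xia et al. (2023).

The second line keeps the unpenalized estimator and lets $d/n$ tend to a constant below one. In logistic regression the likelihood ratio is then a rescaled chi-squared (Sur et al., 2019; Sur and Candès, 2019). For the Cox model with time-fixed Gaussian covariates, Coolen et al. (2017) give a replica analysis. Zhang et al. (2022), the closest earlier work, derive a rescaled limit for a Wald-type statistic. These scale factors solve nonlinear systems that involve $d/n$ and, in general, unknown features of the model.

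Neither line considers the classical statistics when $d>n$. With time-fixed covariates there is nothing to consider, since the Hessian has rank below $n$. The model of Fang, Ning and Liu, however, has time dependent covariates. Each subject then enters many risk sets with different covariate values, and the rank argument no longer applies. We therefore ask what the classical tests, and the decorrelated tests with their tuning switched off, actually do when $d\gg n$.

For diffusion covariates the answer is a single number: the usual $z$-value is asymptotically twice too large. The constant comes from Brownian scaling, which makes each additional covariate worth two units of log partial likelihood, where the classical value is one half.

Section 2 describes the model and Section 3 the tests. Section 4 gives their asymptotic properties, and Section 5 identifies the constant through the maximized partial likelihood. Section 6 discusses limitations. The proofs are in the appendices.

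## 2 Background

We write $C,c$ for positive constants, $\mathbb P_n$ for the average over subjects, and $\|z\|_H^2=z^THz$. "W.h.p." means with probability tending to one. Bounds on random quantities that involve $n^{o(1)}$ hold w.h.p.

### 2.1 The Partial Likelihood

Given its covariate path $\{X(t):0\le t\le\tau\}$, a subject has hazard $\lambda_0(t)\exp\{X(t)^T\beta^*\}$. For $n$ independent subjects we observe the path, the follow-up time $W$ and the failure indicator $\Delta$. Let $Y_i(t)=1\{W_i\ge t\}$. Let $t_1<\dots<t_D$ be the failure times, and let subject $i_k$ fail at $t_k$. For real paths $y=(y_1,\dots,y_n)$, put
$$\ell(y)=\sum_{k=1}^D\Big[\log\sum_jY_j(t_k)e^{y_j(t_k)}-y_{i_k}(t_k)\Big].$$
The negative log partial likelihood is $L(\beta)=\ell(X_1^T\beta,\dots,X_n^T\beta)$.

### 2.2 Diffusion Covariates

Fix $\omega\ge0$ and $\sigma>0$, and let $\xi$ solve
$$d\xi=-\omega\xi\,dt+dB,\qquad \xi(0)\sim N(0,\sigma^2),$$
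where $B$ is a standard Brownian motion independent of $\xi(0)$.

**Assumption 2.1.** The coordinates of $\Sigma^{-1/2}X$ are independent copies of $\xi$, for some positive definite matrix $\Sigma$.

**Assumption 2.2.** The signal strength $\nu^2=\beta^{*T}\Sigma\beta^*$ does not depend on $n$. The baseline hazard is fixed, positive and Lipschitz on $[0,\tau]$. Censoring is independent of the covariates and event time, and occurs by time $\tau$. Its hazard before $\tau$ is fixed, Lipschitz, and either bounded away from zero or identically zero.

The matrix $\Sigma$ is unknown and unrestricted, and $\beta^*$ may be dense.

**Additional Notation.** In proofs we use *standardized coordinates*, in which $\Sigma=I$ and $\beta^*=\nu e$ for a unit vector $e$. Put $\eta=e^TX$ and $\mu=\mathbb P(\Delta=1)$. We use three facts.

- **(F1)** The law of $(\eta,W,\Delta)$ is fixed. The part of $X$ orthogonal to $e$ is independent of it and rotation invariant.
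- **(F2)** The failure and censoring sub-densities on $[0,\tau)$ are Lipschitz. The failure sub-density $f$ is bounded below, the other is bounded below or zero, and $\mathbb P(W=\tau)>0$. This follows from Itô's formula applied to $\exp\{\nu\eta(t)-\int_0^t\lambda_0e^{\nu\eta}\}$.
- **(F3)** The mutual information $\mathcal I$ of $\eta$ and $(W,\Delta)$ is finite, being at most $\mathbb E\int Y(\nu\eta e^{\nu\eta}-e^{\nu\eta}+1)\lambda_0\,dt$. Thus $\mathrm{KL}(\mathbb P\|\mathbb P_0)=n\mathcal I$, where $\mathbb P_0$ keeps the marginal laws but makes covariates and outcomes independent.

The Cameron–Martin norm of $\xi$ is $\|h\|^2=h(0)^2/\sigma^2+\int_0^\tau(h'+\omega h)^2$. It is equivalent to the Sobolev norm. For $n$ paths we put $\|h\|^2=\sum_i\|h_i\|^2$.

## 3 Testing Hypotheses without Penalization

Write $\beta=(\alpha,\theta)$ with $\alpha\in\mathbb R^{d_0}$ and $d_0$ fixed. We test $H_0:\alpha^*=0$.

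### 3.1 Recalibrated Classical Tests

Let $\widehat\beta=(\widehat\alpha,\widehat\theta)$ minimize $L$, let $\widetilde\beta$ minimize it subject to $\alpha=0$, and put $H=\nabla^2L(\widehat\beta)$. The classical statistics are
$$T_S=\nabla L(\widetilde\beta)^T\nabla^2L(\widetilde\beta)^{-1}\nabla L(\widetilde\beta),\qquad T_W=\widehat\alpha^T\{(H^{-1})_{\alpha\alpha}\}^{-1}\widehat\alpha,\qquad T_L=2\{L(\widetilde\beta)-L(\widehat\beta)\}.$$
The *recalibrated test* based on $T\in\{T_S,T_W,T_L\}$ refers $T/4$ to the $\chi^2_{d_0}$ distribution.

### 3.2 Decorrelated Tests without Tuning

Let $d_0=1$ and set both tuning parameters of Fang, Ning and Liu (2014) to zero. Their projection vector becomes $\widehat w=H_{\theta\theta}^{-1}H_{\theta\alpha}$ and their Wald statistic becomes $T_W$. With $\widehat v=(1,-\widehat w^T)^T$, their score and likelihood ratio statistics become
$$T_S'=\frac{\{\widehat v^T\nabla L(0,\widehat\theta)\}^2}{\|\widehat v\|_H^2},\qquad T_L'=2\{L(0,\widehat\theta)-L(\widehat\alpha,\widehat\theta-\widehat\alpha\widehat w)\}.$$

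## 4 Asymptotic Properties

**Assumption 4.1.** $d/n\to\infty$ and $d=o(n\log n)$.

Assumptions 2.1, 2.2 and 4.1 are in force from now on. The following theorem is our main result.

**Theorem 4.2.** W.h.p. the three classical statistics are well defined. Under $H_0$ they differ by $o_{\mathbb P}(1)$, and
$$T_S,\ T_W,\ T_L\ \xrightarrow{d}\ 4\chi^2_{d_0}.$$

The recalibrated tests therefore have the correct asymptotic level. The uncorrected 5% test of one coefficient has limiting size $\mathbb P(|N(0,1)|>0.98)\approx33\%$.

The decorrelated statistics have the same limit once their tuning is removed.

**Corollary 4.3.** If $d_0=1$ and $\Sigma_{11}(\Sigma^{-1})_{11}=O(1)$, then under $H_0$ both $T_S'$ and $T_L'$ equal $T_W+o_{\mathbb P}(1)$.

Although the fit has more parameters than subjects, it retains nearly parametric power.

**Theorem 4.4.** Let $d_0=1$ and $\epsilon>0$. If $|\alpha^*|\ge n^{-1/2+\epsilon}\{(\Sigma^{-1})_{11}\}^{1/2}$, then $T_W$ and $T_L$ tend to infinity in probability.

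## 5 The Maximized Partial Likelihood

Let $M_p$ be the infimum of $L$ over the submodel containing $\eta$ and $p$ further standardized covariates. Thus $M_{d-1}=\inf L$.

**Theorem 5.1.** For deterministic integers $3d/4\le p'<p<d$ with $p-p'\ge n^{2/3}$,
$$M_p=D\log n-(2+o_{\mathbb P}(1))\,p,\qquad M_{p'}-M_p=(2+o_{\mathbb P}(1))(p-p').$$

Since $L(0)=D\log n+O_{\mathbb P}(n)$, the omnibus likelihood ratio statistic is $(4+o_{\mathbb P}(1))d$.

The proof uses an auxiliary problem. Let $\xi=(\xi_1,\dots,\xi_n)$ be fresh independent copies of the diffusion, and define
$$\Phi_n(R,\gamma)=\min_{|a|\le a_n,\ h}\Big\{\ell\big(R(\xi+a\eta+h)\big)+\frac\gamma2\|h\|^2\Big\}.\tag{5.1}$$
Put $\kappa=d/(\mu n)$. Every $R$ with $\log R\asymp\kappa$ tends to infinity and is $n^{o(1)}$.

**Proposition 5.2.** There are a sequence $a_n\to0$ with $a_n\sqrt{d/n}\to\infty$ and a deterministic function $\varphi$ with the following properties. Uniformly over $\kappa/8\le\log R\le8\kappa$ and $1\le\gamma\le10$,
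$$\Phi_n(R,\gamma)=D\log n+n\varphi(R,\gamma)+o_{\mathbb P}(n).$$
As $R\to\infty$, uniformly over $|x|\le1$ and $1\le\gamma\le10$,
$$\varphi(Re^x,\gamma)-\varphi(R,\gamma)\to\mu(\gamma/2-2)x.\tag{5.2}$$

The multiplier $\gamma$ turns out to be the inflation factor, and (5.2) is stationary in $R$ only at $\gamma=4$.

**Remark 5.3.** Here is the heuristic. A linear predictor of size $R$ changes by order one in time $R^{-2}$. The fit can single out the subjects who fail within that time, which gains $2\log R$ per failure. To do so it must bend each failing path to peak at its failure time. The cheapest way follows the concave majorant of the reversed path and uses $\frac12\log R^2=\log R$ dimensions. Each dimension thus buys two units of log likelihood.

**Remark 5.4.** Several tools are borrowed. Auxiliary problems like (5.1) go back to Gordon (1988) and Thrampoulidis et al. (2015). Conic geometry and rotation invariance were applied to likelihood problems by Sur et al. (2019). The concave majorant of Brownian motion was studied by Groeneboom (1983). The cutoff in Lemma C.4 is a form of IMS localization (Simon, 1983), and the moment bound in Lemma C.6 is Khas'minskii's (1959).

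## 6 Discussion

With diffusion covariates and $n\ll d\ll n\log n$, valid testing needs no penalty, no sparsity and no estimated scale factor.

The results have limits. They need Gaussian covariates that are locally Brownian and observed without error at every failure time. They concern the null value zero and give no confidence interval for a nonzero coefficient. We have no rate of convergence and report no simulations. The approach to the limit may be slow, because $d/n$ grows more slowly than $\log n$.

The increments of the paths also carry information about $\Sigma$, and tests built to use it may be more powerful. It remains open which constant replaces four for other degrees of path roughness.

## A Proofs in Section 4

Put $|z|_X=\max_{j,k}|X_j(t_k)^Tz|$. W.h.p. $\max_{j,k}\|X_j(t_k)\|_2\le C\sqrt d$. For a large constant $C_0$, let
$$K=\max\{e^{C_0d/n},\log^3n\}=n^{o(1)}.$$
The two lemmas below do not assume $H_0$.

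**Lemma A.1.** W.h.p. $L$ is coercive, at least $Dn/(2K)$ of the fitted weights $p_{kj}\propto Y_j(t_k)e^{X_j(t_k)^T\widehat\beta}$ are at least $1/(4n)$, and
$$L(\widehat\beta+z)-L(\widehat\beta)\ge cnK^{-8}\min(\|z\|_2^2,1)\quad\text{for all }z.\tag{A.1}$$
In particular $\widehat\beta$ is unique and $\|H^{-1}\|_{\rm op}\le n^{-1+o(1)}$.

*Proof.* By the variational formula for log-sum-exp and the minimax theorem, $\inf L$ is the largest total entropy of probability vectors $p_{k\cdot}$ on the risk sets subject to
$$\sum_{k,j}p_{kj}\{X_{i_k}(t_k)-X_j(t_k)\}=0.\tag{A.2}$$
Take the maximizer, which is unique. Theorem 5.1 gives $\sum p_{kj}\log(np_{kj})\le3d$, and the negative terms total at least $-D$. So the entries above $K/n$ carry mass at most $(3d+D)/\log K\le D/4$. The entries below $1/(4n)$ carry at most $D/4$. The set $\mathcal S$ of remaining pairs therefore has size at least $Dn/(2K)$.

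By Cauchy–Schwarz, at least $Dn^2/(4K^2)$ triples $(k,j,j')$ have both $(k,j)$ and $(k,j')$ in $\mathcal S$. By Lemma C.6, for every unit $v$, at least $Dn^2/(8K^2)$ of these satisfy
$$|v^T\{X_j(t_k)-X_{j'}(t_k)\}|>K^{-3}.\tag{A.3}$$

If $L$ were not coercive, some unit $v$ would satisfy $v^TX_{i_k}(t_k)\ge v^TX_j(t_k)$ on all risk sets. By (A.2), equality would hold on $\mathcal S$, contradicting (A.3). So $\widehat\beta$ exists. Its weights attain the maximal entropy and hence equal $p$.

For a probability vector $q$ and $\bar w=\sum q_jw_j$, the bound $e^x-1-x\ge\min(x^2,1)/3$ gives
$$\log\sum_jq_je^{w_j-\bar w}\ge\frac1{24}\sum_{j,j'}q_jq_{j'}\min\{(w_j-w_{j'})^2,1\}.$$
Take $q=p_{k\cdot}$ and $w_j=X_j(t_k)^Tz$, sum over $k$, and use (A.2) and (A.3). This proves (A.1). ∎

Lemma 3.2 of Huang et al. (2013) gives $e^{-4|z|_X}H\preceq\nabla^2L(\widehat\beta+z)\preceq e^{4|z|_X}H$. Hence, for $|z|_X\le1$,
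$$L(\widehat\beta+z)-L(\widehat\beta)=\{\tfrac12+O(|z|_X)\}\|z\|_H^2,\qquad\|\nabla L(\widehat\beta+z)-Hz\|_{H^{-1}}\le C|z|_X\|z\|_H.\tag{A.4}$$

**Lemma A.2.** Write the projection of $\widehat\beta$ on $e^\perp$ as $r\widehat u$, with $r\ge0$ and $\widehat u\in e^\perp$ a unit vector. Put $\mathfrak t=\operatorname{tr}H^{-1}$. Then $1\le\mathfrak t\le n^{o(1)}$, and $r^2/\mathfrak t\to4$ in probability.

*Proof.* The upper bound on $\mathfrak t$ follows from Lemma A.1. The lower bound follows from $\mathfrak t\ge d^2/\operatorname{tr}H$ and $\operatorname{tr}H\le Cnd$.

Let $U$ have $N=\lceil n^{3/4}\rceil$ independent $N(0,I-ee^T)$ columns, independent of the data. Let $\beta_U$ minimize $L$ subject to $U^T\beta=0$. By (F1) and Theorem 5.1,
$$L(\beta_U)-L(\widehat\beta)=(2+o_{\mathbb P}(1))N.\tag{A.5}$$
Then (A.1) gives $\|\beta_U-\widehat\beta\|_2=o_{\mathbb P}(1)$.

Put $\zeta=U^T\widehat u$, $U_\perp=U-\widehat u\zeta^T$ and $A=U_\perp^TH^{-1}U_\perp$. The vector $\zeta$ is standard normal and independent of $U_\perp$ and the data. Since $N\|H^{-1}\|_{\rm op}=o_{\mathbb P}(\mathfrak t)$, the usual singular value bounds for Gaussian matrices give $\|A/\mathfrak t-I\|_{\rm op}=o_{\mathbb P}(1)$. Define
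$$z=H^{-1}U_\perp A^{-1}\zeta,\qquad Q=\|z\|_H^2=\zeta^TA^{-1}\zeta=(1+o_{\mathbb P}(1))N/\mathfrak t.$$

Let $x$ be $\widehat u$ or one of the $X_j(t_k)$. Given the data and $U_\perp$, the variable $x^Tz$ is centered normal. Simultaneously for all these $x$, its variance is at most $CN\|H^{-1}x\|_2^2\le Nn^{-1+o(1)}$. Hence $|z|_X+|\widehat u^Tz|\le n^{-1/8+o(1)}$.

*Lower bound.* For $0<s\le n^{o(1)}$, put $\widetilde p_{kj}=p_{kj}[1-s\{X_j(t_k)-\bar X_k\}^Tz]$, where $\bar X_k=\sum_jp_{kj}X_j(t_k)$. These are probability vectors, and their total divergence from $p$ is $(\frac12+o_{\mathbb P}(1))s^2Q$. Apply
$$\log\sum_jp_{kj}e^{w_j}\ge\sum_j\widetilde p_{kj}w_j-\mathrm{KL}(\widetilde p_{k\cdot}\|p_{k\cdot})$$
with $w_j=X_j(t_k)^T(\beta_U-\widehat\beta)$, and sum over $k$. The linear term is $-sz^TH(\beta_U-\widehat\beta)$. Since $U_\perp^T\widehat\beta=0$ and $U_\perp^T\beta_U=-\zeta\widehat u^T\beta_U$, it equals $sQ\,\widehat u^T\beta_U$. Therefore
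$$L(\beta_U)-L(\widehat\beta)\ge Q\big[s\{r-o_{\mathbb P}(1)\}-\{\tfrac12+o_{\mathbb P}(1)\}s^2\big].\tag{A.6}$$
Taking $s=1$ and using (A.5) shows that $r\le C\mathfrak t=n^{o(1)}$.

*Upper bound.* With $s=r/(1+\widehat u^Tz)$, the point $\widehat\beta-sz$ satisfies the constraint. So (A.4) and (A.5) give $r^2/\mathfrak t\ge4-o_{\mathbb P}(1)$, and in particular $r\ge1$ w.h.p. Taking $s=r$ in (A.6) gives the reverse inequality. ∎

*Proof of Theorem 4.2.* The statistics exist by Lemma A.1. They are invariant under linear reparametrization. Under $H_0$ the standardized constraint directions are orthogonal to $e$; if $\nu=0$, we choose $e$ that way. By (F1) we may replace the constraint by $U^T\beta=0$, with $U$ as above but with $d_0$ columns. Then $U^TH^{-1}U/\mathfrak t\to I$ in probability, so
$$T_W=r^2\zeta^T(U^TH^{-1}U)^{-1}\zeta=(4+o_{\mathbb P}(1))\|\zeta\|_2^2.$$

Let $z_0=-rH^{-1}U(U^TH^{-1}U)^{-1}\zeta$. The point $\widehat\beta+z_0$ is feasible, $\|z_0\|_H^2=T_W$, and $|z_0|_X\le n^{-1/2+o(1)}$. The vector $Hz_0$ is orthogonal to the feasible subspace. By (A.4), the restricted gradient at $\widehat\beta+z_0$ therefore has dual norm at most $n^{-1/2+o(1)}$.

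For every $z$ we have $|z|_X\le n^{o(1)}\|z\|_H$. So the Hessian is $(1+o_{\mathbb P}(1))H$ on the $H$-ball of radius $n^{-1/4}$ around $\widehat\beta+z_0$. By convexity this ball contains $\widetilde\beta$. Applying (A.4) to $z=\widetilde\beta-\widehat\beta$ shows that $T_L$ and $T_S$ equal $T_W+o_{\mathbb P}(1)$. ∎

*Proof of Corollary 4.3.* In the original coordinates $z_0=-\widehat\alpha\widehat v$. Put $z_1=(-\widehat\alpha,0)$. By (F1), $\widehat\alpha^2=O_{\mathbb P}\{(\Sigma^{-1})_{11}r^2/d\}$. Hence $|z_1|_X\le n^{-1/2+o(1)}$ and $\|z_1\|_H\le n^{o(1)}$. Also $z_0^THz_1=T_W$. Now (A.4) gives
$$T_L'=\|z_1\|_H^2-\|z_1-z_0\|_H^2+o_{\mathbb P}(1),\qquad T_S'=\frac{(\widehat v^THz_1)^2}{\|\widehat v\|_H^2}+o_{\mathbb P}(1).$$
Both main terms equal $T_W$. ∎

*Proof of Theorem 4.4.* Here $\nu>0$. We first show that, for $w>t$ and $\delta\in\{0,1\}$,
$$\mathbb E\{\eta(t)\mid W=t,\Delta=1\}-\mathbb E\{\eta(t)\mid W=w,\Delta=\delta\}\ge c(w-t).\tag{A.7}$$
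Let $q$ be the first conditional density of $\eta(t)$. By the Markov property, the second is proportional to $qg$, where
$$g(x)=e^{-\nu x}\,\mathbb E\Big[\exp\Big\{\delta\nu\eta(w)-\int_t^w\lambda_0e^{\nu\eta}\Big\}\,\Big|\,\eta(t)=x\Big].$$
Write $\eta(s)$ as $xe^{-\omega(s-t)}$ plus noise that does not depend on $x$. Differentiating shows that $g$ is decreasing, with $-g'\ge c(w-t)$ on $[0,1]$. Also $q\ge c$ on $[0,1]$ and $\int qg\le C$. The left side of (A.7) is $-\mathrm{Cov}_q(x,g)/\int qg$, which proves the claim.

Let $\beta^\circ$ minimize $L$ on $e^\perp$, with weights $p^\circ$, and put $S=-e^T\nabla L(\beta^\circ)$. The data without $\eta$ follow our model with zero signal and the marginal hazard as baseline, so Lemma A.1 applies to $p^\circ$. By (F2), for small $c$, w.h.p. at most $Dn/(4K)$ pairs have $0\le W_j-t_k\le c/K$. Given the outcomes and the other covariates, (A.7) shows that $S$ has mean at least
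$$c\sum_{k,j}p^\circ_{kj}(W_j-t_k)\ge cn/K^2.$$
Its conditional variance is at most $C\sum_j(1+m_j)^2$, where $m_j=\sum_kp^\circ_{kj}$.

To bound this variance, replace $\eta$ by an independent null covariate. Its score is conditionally normal, with variance at least $c\sum_j(\Delta_j-m_j)^2$ because constant paths have finite norm. Its likelihood ratio statistic is $O_{\mathbb P}(1)$ by Theorem 4.2. W.h.p. the second derivative of $L$ along a given standardized coordinate is everywhere at most $Cn\log n$. So that statistic is at least the squared score divided by $Cn\log n$. Hence $\sum_jm_j^2=O_{\mathbb P}(n\log n)$, and $S\ge n^{1-o(1)}$.

Put $\widehat a=e^T\widehat\beta$. The same curvature bound gives
$$\frac{S^2}{Cn\log n}\le L(\beta^\circ)-L(\widehat\beta)\le L(\widehat\beta-\widehat ae)-L(\widehat\beta)\le C\widehat a^2n\log n,$$
so $|\widehat a|\ge n^{-o(1)}$. The tested unit direction $u$ satisfies $|u^Te|\ge n^{-1/2+\epsilon}/\nu$. By (F1), $u^T\widehat\beta=\widehat a\,u^Te+O_{\mathbb P}(r/\sqrt d)$. Thus $|u^T\widehat\beta|\ge n^{-1/2+\epsilon/2}$ w.h.p., and Lemma A.1 gives both conclusions. ∎

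## B Proofs in Section 5

Given the outcomes, $\ell$ depends only on the $nD$ values $y_j(t_k)$. Give this space the inner product under which $\xi$ is standard normal. Its norm is the least Cameron–Martin norm of an interpolant, so (5.1) can be read in this space. Define
$$\overline M(p)=\inf\{\ell(R(\xi+a\eta+h)):R>0,\ |a|\le a_n,\ \|h\|^2\le p\}.$$

**Lemma B.1.** Uniformly over $p,p'\in[d/2,2d]$,
$$\overline M(p)=D\log n-(2+o_{\mathbb P}(1))p,\qquad\overline M(p')-\overline M(p)=(2+o_{\mathbb P}(1))(p-p').$$

*Proof.* Let $(a,h)$ solve (5.1). Put $y=R(\xi+a\eta+h)$ and $V=\langle\nabla\ell(y),y\rangle$. The optimality conditions are
$$R\nabla\ell(y)=-\gamma h,\qquad a\langle h,\eta\rangle=a_n|\langle h,\eta\rangle|.\tag{B.1}$$
By strict convexity $h$ is unique. So $h$ and $V$ are continuous functions of $(R,\gamma)$.

For $\vartheta>0$, using $(a,h)$ as a candidate gives
$$\vartheta\,\Phi_n(R,\gamma/\vartheta)\le\vartheta\ell(y)+\tfrac\gamma2\|h\|^2.$$
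Bounding $\ell$ below by its tangent at $y$ and using (B.1) gives
$$\vartheta\,\Phi_n(R/\vartheta,\gamma/\vartheta)\ge\vartheta\{\ell(y)-V\}+V+\tfrac\gamma2\|h\|^2.$$
Subtract and apply Proposition 5.2. For $\vartheta\in[1/2,2]$,
$$(1-\vartheta)V/n\le-\mu(\gamma/2-2\vartheta)\log\vartheta+o_{\mathbb P}(1).$$
Let $\vartheta$ approach one from each side. Uniformly over $\kappa/4\le\log R\le4\kappa$ and $3\le\gamma\le5$, this gives
$$V/n=\mu(\gamma/2-2)+o_{\mathbb P}(1).\tag{B.2}$$

Summing (5.2) gives $\varphi=\{\mu(\gamma/2-2)+o(1)\}\log R$. Since $\Phi_n$ is concave in $\gamma$ with supergradient $\|h\|^2/2$, it follows that on the same set
$$\|h\|^2=(1+o_{\mathbb P}(1))\,n\mu\log R.\tag{B.3}$$

Fix $\epsilon\in(0,1)$ and consider the rectangle $\log R\in[\kappa/4,4\kappa]$, $|\gamma-4|\le\epsilon$. By (B.2) and (B.3), $V$ has opposite signs on one pair of sides, and $\|h\|^2-p$ on the other. The Poincaré–Miranda theorem gives a point with $V=0$ and $\|h\|^2=p$.

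At that point, (B.1) shows that every competitor $y'$ in $\overline M(p)$ has $\langle\nabla\ell(y),y'\rangle\ge0=V$. By convexity $\overline M(p)=\ell(y)=\Phi_n-\gamma p/2$, and the first claim follows.

Rescaling $h$ by $\sqrt{p'/p}$ gives
$$\overline M(p')\le\overline M(p)-\tfrac\gamma2(p'-p)+O\{(p'-p)^2\},$$
where the constant may depend on the data but not on $p,p'$. Summing this along fine partitions, in both directions, puts every difference quotient within $\epsilon/2$ of $-2$. ∎

We use the following part of Theorem 7.1 of Amelunxen et al. (2014). For a closed convex cone $\mathcal K$, let $\delta(\mathcal K)$ be the expected squared norm of the projection of a standard normal vector on $\mathcal K$, and let $\mathcal K^\circ$ be the polar cone. A uniformly random subspace of codimension at least $\delta(\mathcal K)+x$ meets $\mathcal K\setminus\{0\}$ with probability at most
$$4\exp\Big[-\frac{x^2/8}{\min\{\delta(\mathcal K),\delta(\mathcal K^\circ)\}+x}\Big].\tag{B.4}$$

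*Proof of Theorem 5.1.* For integers $1\le l\le n^2$, define the open convex cone
$$\mathcal K_l=\{y:\ell(Ry)<l\text{ for some }R>0\}.$$
Call $l$ *relevant* if $\overline M(2d)<l<\overline M(d/2)$. For relevant $l$, Lemma B.1 gives
$$\overline M^{-1}(l)=\min_{|a|\le a_n}\operatorname{dist}^2(\xi+a\eta,\mathcal K_l).$$

We first remove the restriction on $a$. Let $r_l$ be the mean of $\operatorname{dist}(\xi,\mathcal K_l)$ given the outcomes. By Gaussian concentration, uniformly in $l$ and up to errors $O_{\mathbb P}(\sqrt{\log n})$,
$$\operatorname{dist}(\xi,\mathcal K_l)=r_l,\qquad\mathbb E_0\{\operatorname{dist}(\xi\pm a_n\eta,\mathcal K_l)\mid\xi,\text{outcomes}\}=\sqrt{1+a_n^2}\;r_l.$$
Under $\mathbb P_0$, the deviations from this conditional mean are sub-Gaussian with scale $a_n$. By (F3) and the Donsker–Varadhan inequality, their maximum over $l$ is $O_{\mathbb P}(a_n\sqrt n)$ under $\mathbb P$.

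For relevant $l$ we have $r_l\ge\sqrt d/2$, and $a_n^2\sqrt d$ dominates both error terms. So the distance at $a=\pm a_n$ exceeds the distance at $a=0$. By convexity the restriction on $a$ is inactive. Gaussian concentration then gives, uniformly over relevant $l$,
$$\delta_l:=\mathbb E\{\operatorname{dist}^2(\xi,\mathcal K_l+\mathbb R\eta)\mid\eta,\text{outcomes}\}=\overline M^{-1}(l)+O_{\mathbb P}(\sqrt{d\log n}).$$

The $p$ other covariates span a uniformly random $p$-dimensional subspace $\mathbb L$. We have $M_p<l$ exactly when $\mathbb L$ meets the open cone $\mathcal K=\mathcal K_l+\mathbb R\eta$. Note that $\delta(\mathcal K^\circ)=\delta_l$ and $\delta(\overline{\mathcal K})=nD-\delta_l$. Apply (B.4) with $x=\sqrt d\log n$, and take a union bound over all $l$ with $\delta_l\le3d$. W.h.p. both of the following hold.

- If $p\le\delta_l-x$, then $\mathbb L\cap\overline{\mathcal K}=\{0\}$ and $0\notin\mathcal K$. So $M_p\ge l$.
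- If $p\ge\delta_l+x$, then $\mathbb L^\perp\cap\mathcal K^\circ=\{0\}$. No hyperplane separates $\mathbb L$ from $\mathcal K$, so $M_p<l$.

Hence $M_p=\overline M(p)+O_{\mathbb P}(\sqrt d\log n)$, and Lemma B.1 completes the proof. ∎

It remains to prove Proposition 5.2. All estimates below are uniform over $1\le\gamma\le10$. Divide $[0,\tau]$ into $\lceil R^{10}\rceil$ cells of equal length $\varepsilon_R$. Let $\mathcal B_R$ be the set of *barriers* $b$ that are constant on cells and satisfy $|b|\le R^2$. For one subject with path $x=\xi+a\eta+h$, define
$$\mathfrak m=R^2\int_0^We^{R(x-b)}dt,\qquad\mathcal C(h,b)=\mathfrak m-\Delta R(x-b)(W)+\frac\gamma2\|h\|^2,$$
$$J_a(R)=\inf_{b\in\mathcal B_R}\mathbb E\min_h\mathcal C(h,b).$$
We call the three terms of $\mathcal C$ the mass, the event term and the energy.

*Proof of Proposition 5.2.* Put $\varphi=J_0(R)-2\mu\log R+\int f(\log f-1)$. Lemma C.4 gives (5.2). By Lemma C.5, $\inf_{|a|\le a_n}J_a=J_0+o(1)$ if $a_n\sqrt{d/n}\to\infty$ slowly enough. So it suffices to prove the expansion for each fixed $a$, with $J_a$ in place of $J_0$, uniformly over $|a|\le1$.

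Let $c(t)=\log\mathbb P_nY(t)e^{Rx(t)}$, and let $D_j$ count the failures in cell $j$. Uniformly, $D_j/n$ is within $O_{\mathbb P}(n^{-1/2})$ of the integral of $f$ over that cell. Consider two versions of
$$\Psi(h)=\sum_j\frac{D_j}nc_j-R\,\mathbb P_n\Delta x(W)+\frac\gamma2\mathbb P_n\|h\|^2.$$

- In the first, $c_j$ averages $c(t)$ over the failures in cell $j$. Then $n\Psi+D\log n$ is the objective of (5.1).
- In the second, $e^{c_j}$ averages $e^{c(t)}$ over the cell. Minimizing $\mathbb P_n\mathcal C$ over cellwise constant $b$ gives $Rb_j=c_j+2\log R-\log\{D_j/(n\varepsilon_R)\}$. The minimum is $\Psi+2\mu\log R-\int f(\log f-1)+o_{\mathbb P}(1)$.

We show that the two versions have the same minimum up to $o_{\mathbb P}(1)$. Let $A_i$ be the sum of the $\frac13$-Hölder norms of $\xi_i$ and $\eta_i$. W.h.p. $\mathbb P_ne^{A^2/C}\le2$ and $\mathbb P_nY(\tau)\ge c$.

The covariance kernel of $\xi$ is bounded and nonnegative. At a minimizer of either version, the first-order condition therefore gives $h_i\le CR$, and so $c(t)\le CR^2$. Jensen's inequality over the subjects with $W=\tau$ gives $c(t)\ge-CR\{1+(\mathbb P_n\|h\|^2)^{1/2}\}$. Comparison with $h=0$ now yields $\mathbb P_n\|h\|^2\le CR^2$ and $|c(t)|\le CR^2$. In particular, the optimal $b$ lies in $\mathcal B_R$.

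Lower each path $x_i$ by its oscillation $o_i$ over lags up to $2\varepsilon_R$. We have $\mathbb P_no^2\le R^{-6}$. Since risk sets shrink, the new $c_j$ of either version is at most the old $c_{j-1}$ of either version. Shifting the index in this way costs at most
$$CR^2n^{-1}\Big(\max_jD_j+\sum_j|D_j-D_{j-1}|\Big)=o_{\mathbb P}(1).$$
The other two terms of $\Psi$ change by $O(R^{-2})$. So the two minima agree up to $o_{\mathbb P}(1)$.

Finally we replace $\mathbb P_n\min_h\mathcal C$ by its mean. Put $R_+=e^{8\kappa}$. Comparison with a constant $h$ shows that the minimizer has $\mathfrak m+\|h\|^2\le CR_+^4(1+A)^2$. Hence $\min_h\mathcal C$ is bounded by, and Lipschitz in $(R,\gamma,a,b)$ with constant, $R_+^C(1+A)^3$. The dimension of this parameter, its diameter and the number of partitions are all at most $R_+^C$. The maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) bounds the expected uniform error by $R_+^Cn^{-1/2}\to0$. ∎

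## C Technical Lemmas

Let $Z$ be a standard Brownian motion, $\overline Z$ its least concave majorant on $[0,\infty)$, and $\varsigma$ the right derivative of $\overline Z$. For $a>0$, almost surely $\varsigma(s)>a$ exactly when $\arg\max_t\{Z(t)-at\}>s$. By scaling, $s\varsigma(s)^2$ has the law of $\arg\max_t\{Z(t)-t\}$, which has exponential tails. Differentiating $\mathbb E\max_t\{Z(t)-at\}=1/(2a)$ at $a=1$ gives
$$\mathbb E\varsigma(s)^2=\frac1{2s}.\tag{C.1}$$

The *local problem* of scale $R$ and length $T$ is
$$\min_g\Big\{R^2\int_0^Te^{R(Z+g)}ds-Rg(0)+\frac\gamma2\int_0^Tg'^2\Big\}.$$
By Brownian scaling, its expected value is a function $F(R^2T)$.

**Lemma C.1.** $F(T)=(\gamma/4+o(1))\log T$ as $T\to\infty$. At the minimizer for $R=1$, with $v=Z+g$, the variables $\int g'^2$, $v(0)$ and $(\sup v)_+$ have $L^2$ norms $O(\log T)$.

*Proof.* The candidate $g^0(s)=-\overline Z(s\vee1)-2\log(1+s)$ has mass at most one. By (C.1), its cost has mean at most $(\gamma/4+o(1))\log T$ and $L^2$ norm $O(\log T)$.

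At the minimizer the mass equals one, as one sees by adding constants to $g$. Thus $\sup v$ is at most the oscillation of $Z$ over unit lags plus $\|g'\|_2$. Comparison with $g^0$ gives the stated norm bounds, and also $\mathbb E\sup v=O(\sqrt{\log T})$.

For the lower bound, put $\psi(s)=\varsigma(s\vee\log T)-\varsigma(T)$ if $\varsigma(\log T)\le1/\gamma$, and $\psi=0$ otherwise. By (C.1), $\mathbb E\int_0^T\psi^2=(\frac12+o(1))\log T$. The measure $-d\psi$ has mass at most $1/\gamma$ and is supported where $Z=\overline Z$. Therefore
$$\frac{\sup v-v(0)}\gamma\ge\int\{v-v(0)\}(-d\psi)=\int(\varsigma+g')\psi\ge\frac12\int\psi^2-\frac12\int g'^2.$$
So the cost is at least $\frac\gamma2\int\psi^2-\sup v$. ∎

In Lemmas C.2 to C.4 we take $a=0$. For a failing subject, let $Z(s)=B(W-s)-B(W)$, extended beyond $s=W$ by independent increments. This Brownian motion is independent of $(W,\Delta)$.

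**Lemma C.2.** (i) There is a variable $G\ge0$ with $L^2$ norm $O(\log R)$ such that, whenever $b$ varies by at most $1/R$ on each cell,
$$\sup_{t\le W}R(x-b)(t)\le\log\mathfrak m+G+R^{-3}\|h\|,\qquad\mathcal C\ge\frac{\mathfrak m}2+\Delta R(b-x)_+(W)+\frac\gamma4\|h\|^2-G.$$

(ii) There is an $h^0$ such that $\mathcal C(h^0,0)$ has mean at most $(\mu\gamma/2+o(1))\log R$ and $L^2$ norm $O(\log R)$. For each fixed $\delta>0$, its expected energy outside $[W-\delta,W]$ is bounded in $R$.

*Proof.* (i) Bound $\mathfrak m$ below by integrating over the part of the cell of $t$ that lies in $[0,W]$. Let $\varepsilon'$ be the length of the last such part. The first inequality follows with
$$G=\log(1/\varepsilon')+R\sup_{|s-t|\le\varepsilon_R}|\xi(s)-\xi(t)|+C.$$
The norm bound on $G$ follows from (F2). The second inequality follows from the first and $\log^+\mathfrak m\le\mathfrak m/2$.

(ii) For censored subjects take $h^0=-\sup\xi-1$. For failing subjects, choose $h^0$ constant after $W$ and such that
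$$x(W-s)=Z(s)-\overline Z(s\vee R^{-2})-\frac2R\log(1+R^2s),\qquad0\le s\le W.$$
The norm of $\xi-B$ has finite moments of all orders, so the claims follow from (C.1). ∎

The next lemma shows that a very smooth barrier is almost optimal.

**Lemma C.3.** There are $R_1=(1+o(1))R$ and a barrier $\bar b$ with $|\bar b|+|\bar b'|\le\log^7R$ such that, at scale $R_1$,
$$\mathbb E\min_h\mathcal C(h,\bar b)\le J_0(R)+o(1).$$

*Proof.* Take $b\in\mathcal B_R$ optimal up to $1/R$, with pathwise minimizer $h$. By Lemma C.2, both $\mathbb E\|h\|^2$ and $\mathbb E\Delta R|x-b|(W)$ are $O(\log R)$. Since $f$ is bounded below, $\int|b|=O(\sqrt{\log R})$.

Put $\delta=\log^{-3}R$, $\rho=1-3\delta/\tau$ and $R_1=R\sqrt\rho$. For $u\in[0,\delta]$, the map $\phi(t)=\delta+u+\rho t$ sends $[0,\tau]$ into itself. Given a subject, construct a second one as follows.

- Its driving motion satisfies $B^\circ(\phi(t))-B^\circ(\phi(0))=\sqrt\rho\,B(t)$, with independent increments elsewhere, and $\xi^\circ(0)=\xi(0)$.
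- Its follow-up time is $\phi(W)$ if $W<\tau$ and $\tau$ otherwise. Its indicator is $\Delta$.

By (F2), the law of the second subject has density at most $1+C\delta$ with respect to the original law. This density is therefore within $C\sqrt\delta$ of one in $L^2$. Since $\mathcal C+G\ge0$, the optimal path $x^\circ=\xi^\circ+h^\circ$ of the second subject has expected cost at most $J_0(R)+O(\sqrt\delta\log R)$.

Give the first subject the path $x_u=\rho^{-1/2}x^\circ\circ\phi$ and the barrier $b_u=\rho^{-1/2}b\circ\phi$. Then $R_1(x_u-b_u)=R(x^\circ-b)\circ\phi$ and $R_1^2\,dt=R^2\,d\phi$. So the event term is unchanged and the mass does not increase.

The path $z=\rho^{-1/2}\xi^\circ\circ\phi-\xi$ satisfies $z'+\omega z=\omega(1-\rho)\rho^{-1/2}\xi^\circ\circ\phi$ and $\mathbb Ez(0)^2=O(\delta)$. Hence $\mathbb E\|z\|^2=O(\delta)$. A change of variables gives
$$\|x_u-\xi\|\le(1+C\sqrt\delta)\|h^\circ\|+\|z\|.$$
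Thus each $b_u$ has value at most $J_0(R)+o(1)$ at scale $R_1$.

The value $\mathbb E\min_h\mathcal C$ is convex in the barrier. Let $\bar b$ be the average of $b_u$ against a smooth density supported in $[0,\delta]$, with derivative $O(\delta^{-2})$. Then $|\bar b|+|\bar b'|\le C\delta^{-2}\int|b|\le\log^7R$. ∎

**Lemma C.4.** Uniformly over $|\log(R'/R)|\le1$, as $R\to\infty$,
$$J_0(R')-J_0(R)=\frac{\mu\gamma}2\log\frac{R'}R+o(1).$$

*Proof.* By symmetry it suffices to prove the upper bound. We exchange the last moments before failure between a solution at scale $R_1$ and a local solution at scale $R'$. Call a variable *moderate* if its $L^2$ norm is at most a power of $\log R$.

Let $x=\xi+h$ be the pathwise minimizer for $(R_1,\bar b)$. Compare it with $h^0+\bar b$ and use Lemma C.2. This shows that $\|h\|^2$, $R\sup_{t\le W}(x-\bar b)_+$ and $\Delta R|x-\bar b|(W)$ are moderate. Lemmas C.2 and C.3 also give $\mathbb E\|h\|^2=O(\log R)$.

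Put $s_0=R^{-7/4}$ and $s_1=R^{-5/4}$. If $\Delta=0$ or $W\le s_1$, lower $x$ by the constant $\sup_{t\le W}(x-\bar b)_++C(\log R)/R$. The mass at scale $R'$ is then negligible. Since $\mathbb P(\Delta=1,W\le s_1)=O(s_1)$, the expected cost of these subjects rises by at most $o(1)$.

For the other subjects, put $u(s)=(x-\bar b)(W-s)$. Fix $T\in[\tau,\tau R]$, and let $v$ solve the local problem of scale $R'$ and length $T$, driven by the same $Z$. Subtract from both $u$ and $v$ the function
$$\{(\sup u)_++(\sup v)_++C(\log R)/R\}\min(s/s_0,1).$$
By Lemma C.1, $R$ times the factor in braces is moderate. So the expected energies change by $R^{-1/8+o(1)}$, the masses decrease, and the event terms are unchanged. For $C$ large, both paths and their pointwise convex combinations now have mass $O(1/R)$ on $s\ge s_0$, at either scale.

Let $\chi(s)$ equal $\pi$ for $s\le s_0$, equal $0$ for $s\ge s_1$, and be linear in $\log s$ between. With $q=(u-v)/2$, define on $[0,s_1]$
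$$\widetilde u=\frac{u+v}2+q\cos\chi,\qquad\widetilde v=\frac{u+v}2-q\cos\chi.$$
Beyond $s_1$ keep $\widetilde u=u$ and $\widetilde v=v$. We use $\widetilde u$ for the subject at scale $R'$, shifting $h$ after time $W$ by the constant $v(0)-u(0)$. We use $\widetilde v$ for the local problem at scale $R_1$. The two event terms and the masses on $[0,s_0]$ are exactly exchanged.

On $[W-s_1,W]$, the subject's energy differs from $\frac\gamma2\int_0^{s_1}\{(u-Z)'\}^2$ by $o(1)$ in mean, and likewise for $\widetilde u$. This holds because $\bar b'$ and $\omega\sup|x|$ are moderate. By Cauchy–Schwarz, $\{(q\cos\chi)'\}^2\le q'^2+\chi'^2q^2$. So, up to $o(1)$ in mean, the exchange raises the total energy by at most
$$\gamma\int\chi'^2q^2\le\frac C{\log^2R}\int_{s_0}^{s_1}\frac{q^2}{s^2}\,ds\le\frac C{\log^2R}\Big\{\frac{q(0)^2}{s_0}+\int_0^{s_1}q'^2\Big\},$$
where the last step is Hardy's inequality. Here $Rq(0)$ is moderate and $\mathbb E\int_0^{s_1}q'^2=O(\log R)$. The expected increase is therefore $O(1/\log R)$.

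Replacing $\bar b$ by its maximum on each cell gives a member of $\mathcal B_{R'}$ at cost $o(1)$. We have shown that, uniformly in $T$,
$$J_0(R')-J_0(R)\le\mu\{F(R'^2T)-F(R_1^2T)\}+o(1).$$
Average over $\log T\in[\log\tau,\log(\tau R)]$. By Lemma C.1, the average of the term in braces is
$$\frac1{\log R}\int_{2\log R_1}^{2\log R'}\{F(\tau Re^z)-F(\tau e^z)\}\,dz=\frac\gamma2\log\frac{R'}R+o(1).\qquad∎$$

**Lemma C.5.** For each fixed $A$, we have $J_a(R)\ge J_0(R)-o(1)$ uniformly over $|a|\le A/\sqrt{\log R}$.

*Proof.* Let $m=\mathbb E(\eta\mid W,\Delta)$. The Donsker–Varadhan inequality, applied to finite linear combinations of path values, gives $\mathbb E\|m\|^2\le2\mathcal I$.

Take any $(h,b)$ whose expected cost $J$ in the problem with parameter $a$ is at most $J_0+1$. Put $\bar h=\mathbb E(h+a\eta\mid\xi,W,\Delta)$. With $\mathcal C$ now denoting the cost for $a=0$, Jensen's inequality gives
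$$J\ge\mathbb E\,\mathcal C(\bar h,b)-\gamma a\,\mathbb E\langle\bar h,m\rangle.\tag{C.2}$$
By Lemma C.2, $\mathbb E\|\bar h\|^2=O(\log R)$. Hence $\mathbb E\,\mathcal C(\bar h,b)\le J_0+O(1)$.

Lemma C.4 gives $J_0=(\mu\gamma/2+o(1))\log R$. So $(\bar h,b)$ and $(h^0,0)$ are both optimal up to $o(\log R)$. Strong convexity at their midpoint yields $\mathbb E\|\bar h-h^0\|^2=o(\log R)$. By Lemma C.2(ii), for every $\delta>0$,
$$|\mathbb E\langle h^0,m\rangle|\le C_\delta+C\sqrt{\log R}\,\Big\{\mathbb E\int_{(W-\delta)_+}^W(m'+\omega m)^2\Big\}^{1/2}.$$
Letting $\delta\to0$ gives $\mathbb E\langle\bar h,m\rangle=o(\sqrt{\log R})$. Now (C.2) gives $J\ge J_0-o(1)$. ∎

**Lemma C.6.** W.h.p., for every unit vector $v$, at most $Dn^2/(8K^2)$ triples $(k,j,j')$ satisfy $|v^T\{X_j(t_k)-X_{j'}(t_k)\}|\le K^{-3}$.

*Proof.* Work under $\mathbb P_0$. Condition on outcomes whose empirical failure distribution is uniformly within $n^{-1/3}$ of $\int_0^tf$, which holds w.h.p. Fix $v$ and $j'$, and condition also on $X_{j'}$. For $j\ne j'$, let $\mathcal N_j$ count the $k$ at which the difference is at most $2K^{-3}$.

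Given the path of $X_j$ up to any time $t$, the expected number of such $k$ with $t_k\ge t$ is at most
$$\sum_{t_k\ge t}\min\{1,CK^{-3}(t_k-t)^{-1/2}\}\le CnK^{-3}.$$
Successive conditioning gives $\mathbb E_0\mathcal N_j^i\le i!\,(CnK^{-3})^i$ for every integer $i\ge1$. Hence $\mathbb E_0\exp(cK^3\mathcal N_j/n)\le2$. The $\mathcal N_j$ are conditionally independent, so
$$\mathbb P_0\Big\{\sum_{j\ne j'}\mathcal N_j>\frac{Dn}{16K^2}\Big\}\le2^ne^{-cnK}.$$

Take a union bound over $j'$ and over an $n^{-2}$-net of the sphere, which has $e^{O(d\log n)}$ points. Since $K\ge\log^3n$, the bad event has $\mathbb P_0$-probability at most $e^{-cnK}$. By (F3), its $\mathbb P$-probability is at most $(n\mathcal I+\log2)/(cnK)\to0$.

The bound $\max\|X_j(t_k)\|_2\le C\sqrt d$ extends the conclusion from the net to the sphere. The $Dn$ triples with $j=j'$ are negligible. ∎
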